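# Optimal Subnetwork Schedules for Learning Sparse Polynomials from Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise pretraining saves computation by running only some layers of a residual network at each step. Panigrahi et al. (2024) argue, using polynomial data, that the number of layers run should increase over time. We determine how much this rule can cost when sparse polynomials on $\{\pm1\}^d$ are learned from population gradients with Gaussian noise.

For ReLU networks of constant width and depth $L=\Theta(\log d)$, we give an $L$-term polynomial on which every increasing schedule needs $\Omega(L^2)$ layer evaluations, whatever the optimizer. One initial full-model step brings the cost below $4L$.

For sufficiently wide multiplicative layers, with the polynomial fixed and $d\to\infty$, we find the best attainable loss of every schedule. In this setting, increasing schedules lose a worst-case factor of exactly $L/2$, and $\Theta(L^{1/3})$ on staircase polynomials. When the polynomial is unknown, the optimal competitive ratio is $\sum_{j\le L}1/j-1/2$, attained by independent random sizes. Uniformly random subnetworks with layer-local optimizers have speedup $O(\sqrt L)$, while one always-active layer allows $\Theta(L)$. Our upper bounds use purpose-built optimizers rather than SGD.

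## 1 Introduction

The cost of a training step grows with the number of layers that it runs. Gradual stacking (Reddi et al., 2023) exploits this by growing a shallow model. Progressive layer dropping (Zhang and He, 2020) skips more layers as training proceeds. RaPTr (Panigrahi et al., 2024) trains random subnetworks of increasing size, and reduces the FLOPs of BERT and UL2 pretraining by factors of 1.2 to 1.33.

Panigrahi et al. support the increasing order with a study of sparse Boolean polynomials. In their experiments, and in a theorem for a two-layer network, small subnetworks learn the low-degree terms and larger ones learn the rest. Their best UL2 run nevertheless opens with 30K full-model steps. They list the role of this warm-up, and the choice of schedule in general, as unexplained. They also keep the first and last layers active throughout, on empirical grounds. We ask:

> *On polynomial data, how much can a subnetwork schedule save, and how much of that saving is available to increasing schedules?*

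The order in which terms can be *found* need not be the order of their degrees. A noisy gradient reveals a monomial only when nearly all of its variables have been located. One high-degree term can therefore be the only entrance to many low-degree terms. An increasing schedule must grow to pass that term, and then pays for a large subnetwork at every later step.

Our contributions, all in the noisy-gradient model of §2, are as follows.

- **Warm-up can save a factor $\Theta(L)$ (§3).** We prove this for constant-width ReLU networks of depth $\Theta(\log d)$. The lower bound allows unbounded weights and arbitrary optimizers, and covers both stacking and RaPTr with increasing sizes.
- **The best loss of every schedule (§4.1).** For sufficiently wide multiplicative layers and any fixed polynomial, a peeling process gives the optimal loss as $d\to\infty$. The remaining results use this setting.
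- **The price of increasing schedules (§4.2).** It is exactly $L/2$ in the worst case, even with any bounded number of restarts. On staircases, the class containing the two-layer example of Panigrahi et al., it is $\Theta(L^{1/3})$.
- **An optimal schedule for unknown targets (§4.3).** Independent sizes with $\Pr[k\ge j]=2/j$ achieve the best competitive ratio, including its constant. Adapting to the observed gradients does not improve it.
- **The role of fixed layers (§5).** With uniformly random subnetworks and optimizer state stored layer by layer, a useful step effectively costs at least $\sqrt L$. One always-active layer removes this floor.

## 2 Subnetwork Training with Noisy Gradients

**Notation.** The input $x$ is uniform on $\{\pm1\}^d$. We write $\chi_S(x)=\prod_{i\in S}x_i$, $\langle g,h\rangle=\mathbb E[gh]$, $\|g\|^2=\langle g,g\rangle$ and $\hat g(S)=\langle g,\chi_S\rangle$. For a target $F^\star$, the loss is $\mathcal L(F)=\|F-F^\star\|^2$.

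**Definition 2.1 (Networks).** For a mask $M\subseteq[L]$, the subnetwork $F_M$ of width $m$ computes
$$y^{(\ell)}=y^{(\ell-1)}+\mathbf 1[\ell\in M]\,f_\ell(y^{(\ell-1)},x)\in\mathbb R^m,\qquad 1\le\ell\le L.$$
We use two kinds of layers, with $W_\ell\in\mathbb R^{m\times d}$, $U_\ell,V_\ell\in\mathbb R^{m\times m}$ and $b_\ell\in\mathbb R^m$.

- *ReLU layers:* $f_\ell(y,x)=V_\ell\,\mathrm{relu}(U_\ell y+W_\ell x+b_\ell)$. Here $y^{(0)}=0$ and the output is $y^{(L)}_1$.
- *Multiplicative layers:* $f_\ell(y,x)=y\odot(W_\ell x+b_\ell)$. Here $y^{(0)}=(1,\dots,1)$ and the output is $\sum_u y^{(L)}_u$.

Every layer reads the input, as in the two-layer model of Panigrahi et al. Multiplicative layers make the link between depth and degree exact, since $k$ of them compute a polynomial of degree at most $k$.

**Definition 2.2 (Training).** At step $t$, an optimizer chooses a size $k_t\in[L]$, a mask $M_t$ of that size, and the parameters. For each scalar parameter $\theta$ of an active layer, it receives the response
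$$\langle F_{M_t}-F^\star,\partial_\theta F_{M_t}\rangle+\tau\,\|\partial_\theta F_{M_t}\|\,\xi_{t,\theta},\qquad \tau=d^{-1/10}.\tag{1}$$
The $\xi_{t,\theta}$ are independent standard Gaussians, and backpropagation uses $\mathrm{relu}'(0)=0$. All choices may depend on earlier responses and on random coins. The optimizer finally outputs a full network $F$. Its *cost* is $\sum_t k_t$, and its *risk* is $\mathbb E\min\{\mathcal L(F),4\|F^\star\|^2\}$.

The noise in each coordinate has the scale produced by unit label noise in a batch of $\tau^{-2}$ examples. Truncating the loss only strengthens our lower bounds.

A schedule is *increasing* if $k_1\le k_2\le\cdots$. Stacking with any depth-growth operator has an increasing schedule, because parameters can be reset freely.

## 3 Illustration: Warm-up in ReLU Networks

Let $d=2^{L-1}$ and $K=[d/2]$. Draw distinct coordinates $a_1,\dots,a_L\notin K$ uniformly, and draw independent uniform signs $\sigma_j$. The target is
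$$F^\star(x)=\sigma_1\chi_K(x)\,x_{a_1}+\sum_{j=2}^{L}\sigma_j\,x_{a_{j-1}}x_{a_j}.\tag{2}$$
The optimizer knows this distribution. The zero function has loss $L$.

**Theorem 3.1.** *Consider ReLU layers of fixed width $m\ge5$, with $L\to\infty$.*

*(a) With the schedule $(L,2,\dots,2,L)$ of cost $4L-2$, an optimizer outputs $F^\star$ exactly with probability $1-o(1)$. Its small steps use the mask $\{1,L\}$, and it changes only active layers.*

*(b) Take any optimizer that uses at most $L^2$ steps. Let $N$ count its steps from the first one of size greater than $L/(4m)$ to the end, with $N=0$ if there is none. Its risk is at least $L-\mathbb EN-o(1)$. In particular, an increasing schedule of cost at most $C\le L^2$ has risk at least*
$$L-\frac{4mC}{L}-o(1).$$

Full-model training learns (2) in $L$ steps, at cost $L^2$. Increasing schedules improve on this by at most a constant factor, whereas the schedule in (a) improves on it by $L/4$. That schedule has the shape of the UL2 run of Panigrahi et al.: a full-model warm-up followed by increasing sizes.

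The proof (Appendix B) shows that gradients of shallow subnetworks barely correlate with $\chi_K$. The quadratic terms remain hidden until $a_1$ is found, and then appear one per step.

**Remark.** RaPTr keeps layers independently, so only its *expected* sizes increase. Suppose that these are fixed in advance, are at least one, and sum to $C\le L^2$. By Chernoff's bound, a step of expected size at most $L/(8m)$ exceeds $L/(4m)$ with probability at most $e^{-L/(24m)}$. There are at most $8mC/L$ other steps, and they come last. Part (b) therefore gives risk at least $L-8mC/L-o(1)$.

## 4 Optimal Schedules

In §4 and §5 we use multiplicative layers with $L\ge3$. A *pattern* is a nonempty family $\mathcal S$ of nonempty subsets of $[n]$, each of size at most $L$, with coefficients $c_S\ne0$. It defines the target
$$F^\star=\sum_{S\in\mathcal S}\sigma_Sc_S\,\chi_{\pi(S)},$$
where $\pi:[n]\to[d]$ is a uniform injection and the $\sigma_S$ are independent uniform signs. Coefficients equal one unless specified. **The pattern, $L$, $m$ and a bound on the number of steps stay fixed as $d\to\infty$.**

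### 4.1 The best loss of a schedule

**Definition 4.1 (Peeling).** Set $\mathcal E_0=\emptyset$, let $A_t$ be the union of the sets in $\mathcal E_t$, and define
$$\mathcal E_t=\mathcal E_{t-1}\cup\{S\in\mathcal S:\ |S|\le k_t,\ |S\setminus A_{t-1}|\le1\}.$$
Terms in $\mathcal E_t$ are *exposed*, and variables in $A_t$ are *known*. A schedule $k_{1:T}$ *peels* $\mathcal S$ if $\mathcal E_T=\mathcal S$.

**Theorem 4.2.** *Fix a pattern and a schedule $k_{1:T}$.*

*(a) Every optimizer has risk at least $\sum_{S\notin\mathcal E_T}c_S^2-o(1)$, even if it is told the pattern.*

*(b) If $m\ge2|\mathcal S|$, an optimizer that is not told the pattern has loss $\sum_{S\notin\mathcal E_T}c_S^2+o(1)$ with probability $1-o(1)$. It sets the parameters before seeing each mask, and works for any masks of the prescribed sizes.*

We now consider patterns that some schedule peels. These are the merged staircases of Abbe et al. (2022). Let $\mathrm{OPT}$, $\mathrm{INC}$ and $\mathrm{FULL}$ be the least costs of peeling with arbitrary, increasing and full-model schedules. For $m\ge2|\mathcal S|$, Theorem 4.2 identifies them with the least costs of reaching vanishing risk.

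### 4.2 The price of increasing schedules

Every sequence of sizes is required by some polynomial.

**Theorem 4.3.** *For every $\kappa_1,\dots,\kappa_N\in\{2,\dots,L\}$, there is a pattern with $N+L-1$ terms that is peeled by $k_{1:T}$ if and only if*
$$k_{t_j}\ge\kappa_j\quad(1\le j\le N)\qquad\text{for some }1<t_1<\dots<t_N\le T.$$
*Moreover, $\sup_{\mathcal S}\mathrm{INC}/\mathrm{OPT}=L/2$. For every fixed $q$, the supremum remains $L/2$ if increasing schedules are replaced by concatenations of at most $q$ monotone schedules.*

The last statement includes decreasing schedules, as well as any bounded number of warm-ups.

A pattern is a *staircase* if every member $S$ with $|S|\ge2$ contains a member of size $|S|-1$ (Abbe et al., 2021). Apart from its constant term, the target in the theorem of Panigrahi et al. is a staircase. Staircases can always be learned in order of degree, but increasing schedules can still be polynomially suboptimal on them.

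**Theorem 4.4.** *For $L\ge8$,*
$$\frac{L^{1/3}}{96}\le\sup_{\mathcal S\text{ staircase}}\frac{\mathrm{INC}}{\mathrm{OPT}}\le2L^{1/3}.$$

The exponent balances two costs. Climbing to degree $j$ costs about $j^2$. After that climb, a schedule of cost $C$ has at most $C/j$ useful steps, each of which can be enlarged to size $L$.

### 4.3 Schedules for unknown targets

An optimal schedule depends on the pattern, which the optimizer usually does not know.

> **Harmonic schedule.** Draw the sizes independently, with $\Pr[k_t\ge j]=2/j$ for $2\le j\le L$.

Let an optimizer output a network after each step. Its *learning cost* is the cost spent until an output first has loss below $\frac14\min_Sc_S^2$, capped at a budget that stays fixed as $d\to\infty$. Put
$$\rho_L=\sum_{j=1}^L\frac1j-\frac12.$$

**Theorem 4.5.** *(a) For every budget and every peelable pattern with $2|\mathcal S|\le m$, the harmonic schedule with the optimizer of Theorem 4.2(b) has expected learning cost at most $\rho_L(\mathrm{OPT}+1)+o(1)$.*

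*(b) For every $\varepsilon>0$, there are a budget and a finite set of peelable patterns with the following property. For every fixed $m$ and all large $d$, every optimizer that is not told the pattern has expected learning cost at least $(\rho_L-\varepsilon)(\mathrm{OPT}+1)$ on one of them. The optimizer may randomize and may adapt its sizes to the responses.*

For $L=24$, we have $\rho_L\approx3.28$. At the same depth, an increasing schedule can lose a factor approaching 12 even when it is tailored to the pattern.

## 5 The Role of Fixed Layers

So far, information obtained in one step has been available in the next. In standard training it is stored in the layers that were active, and the next random mask may miss them all.

Call an optimizer *local* if each layer has a private state of unlimited size, used as follows:

- Active layers pool their states, choose parameters, receive (1), and update their states.
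- Inactive layers update on their own.
- Sizes may depend on earlier masks and shared coins, but not on responses.
- The final output may use all states.

SGD with momentum, Adam and Adafactor have this form. If one layer belongs to every mask, its state can hold the entire history, so a local optimizer attains Theorem 4.2(b).

For masks without a fixed layer, define
$$\mathrm{OPT}^\circ=\min\Big\{\sum_t\max\{k_t,\sqrt L\}:\ k_{1:T}\text{ peels }\mathcal S\Big\}.$$

**Theorem 5.1.** *Suppose that each $M_t$ is a fresh uniform $k_t$-subset of $[L]$. Say that an optimizer succeeds if its loss is below $\min_Sc_S^2$ with probability at least $3/4$. For every peelable pattern:*

*(a) A successful local optimizer has expected cost at least $(\mathrm{OPT}^\circ-2\sqrt L)/6-o(1)$.*

*(b) If $m\ge2|\mathcal S|$ and $d$ is large, a local optimizer succeeds at cost at most $16\,\mathrm{OPT}^\circ$.*

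If full-model training needs $r$ steps, then $\mathrm{FULL}=rL$ and $\mathrm{OPT}^\circ\ge r\sqrt L$. For $r\ge3$, part (a) limits the speedup to $18\sqrt L+o(1)$. Appendix D gives the same limit for $r=2$. **The $O(\sqrt L)$ bound excludes linear targets**, for which $r=1$ and one step of size one suffices.

For the path $x_1+x_1x_2+\dots+x_{r-1}x_r$ with $r\ge3$, the best speedup is therefore $\Theta(\sqrt L)$ with uniform masks. With a fixed layer it is at least $L/2$.

## 6 Related Works

**Stagewise training.** The closest work is Panigrahi et al. (2024), whose polynomial setting and design choices we study. Their two-layer theorem concerns one target and one schedule, and our results do not contradict it. Random layer dropping goes back to Huang et al. (2016). Elhoushi et al. (2026) study it empirically in large language models. We know of no earlier optimizer-independent separation between orders of subnetwork sizes.

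**Sparse polynomials.** Discovering variables one at a time is the mechanism behind staircases and leap complexity (Abbe et al., 2021, 2022, 2023). Dandi et al. (2023) describe it step by step for two-layer networks. Comparing noisy gradient descent with a run on an uninformative target is due to Abbe and Sandon (2020). Abbe and Boix-Adserà (2022) use this kind of argument to prove that the merged-staircase property is necessary. We build on these ideas by assigning a price to each step's depth and optimizing over schedules. The tent-map construction is from Telgarsky (2016), and the influence bound for halfspaces is standard (O'Donnell, 2014).

**Universal schedules.** Spreading effort over scales at logarithmic overhead follows Luby et al. (1993). Our peeling rule is the decoder of LT codes (Luby, 2002) with a degree cap. The harmonic distribution resembles the soliton distribution used there.

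## 7 Limitations, Conclusion and Future Work

On sparse polynomials with noisy gradients, increasing schedules can forfeit almost all the available saving. A full-model warm-up and an always-active layer can each reduce the cost by a factor polynomial in depth.

The lower bounds assume independent Gaussian noise and do not cover optimizers that read individual examples. The upper bounds reset parameters and store what they have learned, so they incur no cost from forgetting. The ReLU separation needs small width and exponentially large input dimension relative to depth. The exact constants concern multiplicative layers. A trainable embedding or head would count as a fixed layer in §5.

We report no experiments, and do not claim that these mechanisms account for the UL2 observations. Whether SGD benefits from harmonic schedules remains open.

## A Useful Lemmas

A *query* is a mask $M$ together with parameters. It defines the seminorm
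$$\|g\|_*^2=\sum_\theta\frac{\langle g,\partial_\theta F_M\rangle^2}{\|\partial_\theta F_M\|^2},$$
where zero derivatives are omitted. We write $\|\cdot\|_{*,t}$ for the seminorm at step $t$.

For each row of an active $W_\ell$, the derivative in its $i$-th entry is $x_iQ(x)$, with the same $Q$ for all $i$. Call $Q$ the *signal* of that row. There are at most $mL$ such rows and at most $3m^2L$ other parameters.

Let $\omega$ collect the coins of the optimizer and the mask sampler. An *ideal run* replaces $F^\star$ in (1), at step $t$, by a function $F_t^\star$. This function is determined by the hidden coordinates and signs, $\omega$, and the earlier responses.

**Lemma A.1.** *Consider the joint law of the hidden coordinates and signs, $\omega$, and the responses. Its total variation distance between the real and ideal runs is at most*
$$\frac1{2\tau}\Big(\mathbb E_{\rm ideal}\sum_t\|F^\star-F_t^\star\|_{*,t}^2\Big)^{1/2}.$$

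*Proof.* Given the hidden values, $\omega$ and the earlier responses, the two responses at step $t$ are Gaussian with the same diagonal covariance. Their Kullback–Leibler divergence is $\|F^\star-F_t^\star\|_{*,t}^2/(2\tau^2)$. Apply the chain rule and Pinsker's inequality. ∎

**Lemma A.2.** *Fix a query and disjoint sets $B,\Omega\subseteq[d]$ with $|\Omega|\ge d/3$. Let $R$ be a uniform $u$-subset of $\Omega$, where $1\le u\le|\Omega|/2$. Then*
$$\mathbb E\|\chi_{B\cup R}\|_*^2\le O(m^2L/d)+\mathbf 1[u=1]\sum_{Q}\frac{\hat Q(B)^2}{\|Q\|^2},$$
*where the sum is over the rows with nonzero signal.*

*Proof.* By Parseval's identity, each parameter outside the matrices $W_\ell$ contributes at most $\binom{|\Omega|}{u}^{-1}\le3/d$.

A row with signal normalized to $\|Q\|=1$ contributes
$$\sum_{i=1}^d\mathbb E\,\hat Q\big((B\cup R)\triangle\{i\}\big)^2.$$
If $u\ge2$, each summand is at most $\binom{|\Omega|}2^{-1}$, so the sum is $O(1/d)$.

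If $R=\{a\}$, the term $i=a$ equals $\hat Q(B)^2$. Every other set that occurs is $B\triangle\{a,i\}$ and arises from at most two pairs $(a,i)$. These terms contribute at most $2/|\Omega|$. ∎

**Lemma A.3.** *For a ReLU subnetwork with $D$ neurons, every signal $Q$ and every nonempty $K\subseteq[d]$ satisfy*
$$\hat Q(K)^2\le D\,2^D|K|^{-1/2}\|Q\|^2.$$

*Proof.* Partition the cube according to which neurons have positive input. There are at most $2^D$ cells, and $Q$ takes a constant value $q_P$ on each cell $P$. Once the activations of earlier layers are fixed, each neuron's input is affine in $x$. Thus $P$ is an intersection of $D$ halfspaces, with indicators $h_1,\dots,h_D$.

Let $x^i$ be $x$ with bit $i$ flipped. For $i\in K$,
$$|\langle\mathbf 1_P,\chi_K\rangle|\le\tfrac12\Pr[\mathbf 1_P(x)\ne\mathbf 1_P(x^i)]\le\sum_j\tfrac12\Pr[h_j(x)\ne h_j(x^i)]=\sum_j|\hat h_j(\{i\})|.$$
The equality holds because a halfspace is monotone or antitone in each coordinate. By Cauchy–Schwarz and Parseval, $\sum_{i\in K}|\hat h_j(\{i\})|\le\sqrt{|K|}$. Averaging over $i\in K$ gives $|\langle\mathbf 1_P,\chi_K\rangle|\le D|K|^{-1/2}$.

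This correlation is also at most $\Pr[P]$, so its square is at most $\Pr[P]\,D|K|^{-1/2}$. Cauchy–Schwarz over the cells now gives
$$\hat Q(K)^2\le2^D\sum_Pq_P^2\Pr[P]\,D|K|^{-1/2}.\qquad∎$$

## B Proof of Theorem 3.1

**Part (a).** The optimizer can compute $\langle F_M,\partial_\theta F_M\rangle$ itself, so (1) gives it a noisy value of $\langle F^\star,\partial_\theta F_M\rangle$. We use at most $Ld$ responses, all with $\|\partial_\theta F_M\|\le1$. With probability $1-o(1)$, all their errors are below $\tau\log d=o(1)$.

*Warm-up.* Layer 1 writes the fraction of negative coordinates of $x$ in $K$ into $y_2$. This fraction is a nonnegative affine function of $x$. Each of layers $2,\dots,L-1$ uses two neurons to apply the tent map
$$y_2\leftarrow y_2+\mathrm{relu}(y_2)-4\,\mathrm{relu}(y_2-\tfrac12).$$
For $r\ge1$, this sends $j/2^r\in[0,1]$ to $j'/2^{r-1}$ with $j'\equiv j\pmod2$. Since $|K|=2^{L-2}$, the result is $y_2=(1-\chi_K)/2$.

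Layer $L$ adds $\mathrm{relu}(y_2-\frac12+w^\top x)$ to the output, with $w=0$. The derivative in $w_i$ is $x_i(1-\chi_K)/2$. For $i\notin K$, its correlation with $F^\star$ is $-\sigma_1/2$ if $i=a_1$, and zero otherwise. This identifies $a_1$ and $\sigma_1$.

*Small steps.* Suppose that $a_1,\dots,a_j$ have been identified. Let layer 1 add $\mathrm{relu}(w^\top x)$ to the output, with $w=e_{a_j}$, and set layer $L$ to zero. The derivative in $w_i$ is $x_i(1+x_{a_j})/2$. Among unidentified coordinates, its correlation with $F^\star$ is $\sigma_{j+1}/2$ at $i=a_{j+1}$, and zero elsewhere. Thus $L-1$ small steps identify the rest of (2).

*Final step.* For $u,v\in\{\pm1\}$, three neurons compute
$$uv=\mathrm{relu}(u+v)+\mathrm{relu}(-u-v)-\mathrm{relu}(1).$$
Restore the computation of $y_2$ in the first $L-1$ layers. Let each of them also add one quadratic term to the output, using at most five neurons in all. Layer $L$ adds $\sigma_1(1-2y_2)x_{a_1}$. The network now equals $F^\star$, and the cost is $L+2(L-1)+L$.

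Full-model training can make the same $L$ informative queries by setting unused layers to zero.

**Part (b).** Call a step *large* if its size exceeds $L/(4m)$. Let $N_t$ count the steps from the first large one through step $t$. Let $F_t^\star$ consist of the first $\min\{N_t,L\}$ terms of (2).

Before step $t$ of this ideal run, condition on the coins, the responses, and the pairs $(a_j,\sigma_j)$ with $j\le N_{t-1}$. By induction, the remaining coordinates and signs are still uniform, since no response has involved them.

Every omitted quadratic term has two such coordinates. This is clear when $N_t=0$. Otherwise $N_t=N_{t-1}+1$, and an omitted term has index $j\ge N_{t-1}+2$. By Lemma A.2, its expected squared seminorm is $O(L/d)$.

The first term is omitted only before the first large step, when at most $L/4$ neurons are active. Lemma A.2 with $B=K$ and Lemma A.3 bound its expected squared seminorm by $O(L^22^{-L/4})$.

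There are at most $L$ omitted terms and $L^2$ steps, and $\tau^{-2}\le2^{L/5}$. The triangle inequality and Lemma A.1 therefore give total variation distance $O(L^32^{-L/40})$.

Let $\gamma_j$ be the output's coefficient on the $j$-th monomial of (2), clipped to $[-1,1]$. Then
$$Z=\sum_j(\gamma_j-\sigma_j)^2\le\min\{\mathcal L(F),4L\}.$$
In the ideal run, each $\sigma_j$ with $j>N$ is uniform given the coins, the responses and all coordinates. Its term has conditional expectation $1+\gamma_j^2$. Hence $\mathbb E_{\rm ideal}[Z+N]\ge L$. Since $Z+N\le4L+L^2$, the real expectation differs by $o(1)$.

For an increasing schedule, all $N$ counted steps are large, so $N\le4mC/L$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.2

**Part (a).** We allow adaptive sizes, which we need later. Let $F_t^\star$ consist of the terms in
$$\mathcal D_t=\{S\in\mathcal S:\ |S|\le k_t,\ |S\setminus A_{t-1}|\le1\}.$$
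Before step $t$ of the ideal run, condition on the coins, the earlier responses, $\pi$ on $A_{t-1}$, and the signs in $\mathcal E_{t-1}$. The rest of $\pi$ is then a uniform injection into the unused coordinates, and the remaining signs are independent and uniform. This follows by induction: the conditioning determines $\mathcal D_t$, and the next response involves only variables in $A_t$ and signs in $\mathcal E_t$.

Consider $S\notin\mathcal D_t$. If $|S|>k_t$, then $\|\chi_{\pi(S)}\|_{*,t}=0$, because all derivatives have degree at most $k_t$. Otherwise $S$ has at least two unknown variables, and Lemma A.2 gives $\mathbb E\|\chi_{\pi(S)}\|_{*,t}^2=O(1/d)$. By Lemma A.1, the real and ideal runs are at distance
$$O\big(1/(\tau\sqrt d)\big)=o(1).\tag{3}$$

Let $\gamma_S$ be $\hat F(\pi(S))$ clipped to $[-|c_S|,|c_S|]$. The sum $\sum_S(\gamma_S-\sigma_Sc_S)^2$ is at most the truncated loss. In the ideal run, an unexposed sign is uniform given the output and $\pi$, so its term has expectation at least $c_S^2$. Equation (3) transfers this bound to the real run.

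**Part (b).** Suppose inductively that the optimizer has identified $B=\pi(A_{t-1})$, and write $k=k_t$. Draw $w_1,\dots,w_m$ with independent standard Gaussian entries on $B$ and zeros elsewhere. Give every layer these rows and zero bias.

Every mask of size $k$ now computes $\sum_u(1+w_u^\top x)^k$. Any one active layer supplies noisy values of
$$\big\langle F^\star,x_i(1+w_u^\top x)^{k-1}\big\rangle=\sum_{R\subseteq B,\ |R|\le k-1}p_R(w_u)\,\widehat{F^\star}(R\triangle\{i\}),\tag{4}$$
where $p_R(w)=\langle\chi_R,(1+w^\top x)^{k-1}\rangle$.

The polynomial $p_R$ is nonzero, since its coefficient on $\prod_{j\in R}w_j$ is $(k-1)!/(k-1-|R|)!$. It is odd in the coordinates in $R$ and even in the others. The $p_R$ are therefore linearly independent.

For any $j$ linearly independent polynomials, the determinant of their values at $j$ points is a nonzero polynomial in those points. Almost surely, then, every set of at most $m$ columns of $(p_R(w_u))_{u,R}$ is independent. Let $\lambda>0$ be the least singular value among these column submatrices.

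For each $i$, the unknown vector in (4) has at most $m/2$ nonzero entries. Estimate it by least squares among vectors with that sparsity. The estimation error is at most $2/\lambda$ times the Euclidean norm of the noise. The laws of $\lambda$ and of the derivative norms do not depend on $d$. Thus, with probability $1-o(1)$, all errors are at most $\tau\log^2d$.

Discard estimates of magnitude below $\sqrt\tau$. For large $d$, exactly the nonzero coefficients remain. The nonempty sets $R\triangle\{i\}$ in (4) are precisely those of size at most $k$ with at most one element outside $B$. The optimizer has therefore recovered the terms of $\mathcal D_t$, which completes the induction.

For the output, assign one coordinate of $y$ to each recovered term. A layer can multiply that coordinate by any affine function of $x$, so $L$ layers can produce the term with its estimated coefficient. Multiply the unused coordinates by zero. ∎

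### C.2 Proof of Theorem 4.3

We use two facts here and below. First, peeling is monotone: inserting or enlarging steps can only enlarge the exposed family. Second, the first step exposes exactly the singletons, whatever its size, and later steps of size one expose nothing. An optimal schedule therefore has $k_1=1$ and $k_t\ge2$ for $t\ge2$.

Take the singletons $\{z_1\},\dots,\{z_{L-2}\},\{v_0\}$ and the sets
$$S_j=\{z_1,\dots,z_{\kappa_j-2},v_{j-1},v_j\},\qquad1\le j\le N.$$
Suppose that exactly the singletons and $S_1,\dots,S_{j-1}$ are exposed. Then $S_j$ has one unknown variable, and every later set has two. The next step exposes $S_j$ if and only if its size is at least $\kappa_j$, and exposes nothing else. This proves the characterization and gives $\mathrm{OPT}=1+\sum_j\kappa_j$.

For any pattern, raise every step of an optimal schedule except the first to size $L$. This gives $\mathrm{INC}\le(L/2)\mathrm{OPT}$.

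For the converse, let $\kappa$ consist of $r+1$ entries equal to $L$, with $h$ entries equal to 2 in each of the $r$ gaps. Take a peeling schedule with at most $q$ monotone pieces, and fix a subsequence that dominates $\kappa$. For at least $r-q+1$ gaps, the two bounding steps lie in one piece. Both have size $L$, so all steps between them do too. The ratio of the cost to $\mathrm{OPT}$ is at least
$$\frac{(r-q+1)hL}{1+(r+1)L+2rh},$$
which tends to $L/2$ as $r,h\to\infty$. ∎

### C.3 Proof of Theorem 4.4

**Upper bound.** On a staircase, the schedule $1,2,\dots,j$ exposes every term of size at most $j$, by induction on $j$.

Take an optimal schedule with cost $C$ and largest step $J\le\min\{L,C\}$. Set $j=\min\{J,\lfloor(CJ)^{1/3}\rfloor\}$ and prepend $1,\dots,j$. The original steps of size at most $j$ now expose nothing, so delete them. Raise the other original steps to size $J$.

The result is increasing and peels the pattern. At most $C/(j+1)$ original steps remain, and none remain if $j=J$. Its cost is therefore at most $2(CJ)^{2/3}\le2L^{1/3}C$.

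**Lower bound.** Let $q=\lfloor L^{1/3}\rfloor\ge2$, so that $q^2+q\le L$. Take the staircase consisting of

- $\{z_i\}$ and $\{z_1,\dots,z_i\}$ for $i\le L-1$;
- $\{z_1,\dots,z_{L-1},v_i\}$ for $i\le q^2$;
- $\{v_1,\dots,v_i\}$ for $i\le q^2+q$.

Steps of sizes 1 and $L$ expose the first two groups. Then $q$ steps of size $q^2+q$ expose the third. Hence $\mathrm{OPT}\le1+L+q^3+q^2\le3L$.

If a term in the third group first reveals $v_i$, the step has size at least $i$, and $v_1,\dots,v_{i-1}$ were known earlier. Now consider an increasing schedule that peels the pattern.

If $v_{q^2}$ is known before its first step of size $L$, then $v_1,\dots,v_{q^2}$ were revealed by the third group in distinct steps. These cost at least $q^4/2$. Otherwise, the remaining $q$ variables are revealed in distinct later steps, all of size $L$. These cost $qL\ge q^4$.

In both cases $\mathrm{INC}\ge q^4/2\ge L^{4/3}/32$. ∎

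### C.4 Proof of Theorem 4.5

**Part (a).** A harmonic step has mean size $2+\sum_{j=3}^L2/j=2\rho_L$. Let $(1,\kappa_2,\dots,\kappa_T)$ be optimal, and match its entries greedily to harmonic steps that are at least as large. The expected number of steps needed is
$$1+\sum_{t\ge2}\kappa_t/2=(\mathrm{OPT}+1)/2.$$
By monotonicity, these steps peel the pattern. By Wald's identity, their expected cost is $\rho_L(\mathrm{OPT}+1)$. Only finitely many schedules fit within the budget, and Theorem 4.2(b) applies to each.

**Part (b).** Let $P$ be a large multiple of $L!$, and take the budget $\rho_LP$. We build one route for each size and hide an exit on one route. The *base pattern* contains

- the singletons $\{z_i\}$ for $i\le L-2$ and $\{v_{j,0}\}$ for $2\le j\le L$;
- the route terms $\{z_1,\dots,z_{j-2},v_{j,i-1},v_{j,i}\}$ for $2\le j\le L$ and $1\le i\le P/j$;
- a shortcut $\{u,u',v_{j,i}\}$ for each such pair $(j,i)$.

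For each pair, form $\mathcal S_{j,i}$ by adding the exit terms $\{v_{j,i},u\}$ and $\{v_{j,i},u'\}$. This pattern is peeled by one step of size 1, then $i$ steps of size $j$, then steps of sizes $2,3,L$. Thus
$$\mathrm{OPT}(\mathcal S_{j,i})+1\le ji+L+7.\tag{5}$$

Couple the ideal runs of §C.1 on all these patterns, using the same embedding, common signs, coins and noise. Until $v_{j,i}$ is known, every shortcut and exit term of $\mathcal S_{j,i}$ has at least two unknown variables. Its run therefore agrees with the base run through the step that reveals $v_{j,i}$, and $u$ remains unknown until after that step.

While $u$ is unknown, an output has loss below $1/4$ with probability $O(1/d)$. Indeed, such an output has bounded norm, so only $O(1)$ of its degree-three coefficients exceed $1/2$ in magnitude. One of these must involve $\pi(u)$, which is conditionally uniform on $d-O(1)$ coordinates.

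Let $C_{j,i}$ be the cost of the base run through its $i$-th step of size at least $j$, or infinity if there is no such step. The variable $v_{j,i}$ cannot be revealed earlier. By (3), the expected learning cost on $\mathcal S_{j,i}$ is at least $\mathbb E\min\{C_{j,i},\rho_LP\}-o(1)$.

Give the pair $(j,i)$ weight $\beta_j$, where $\beta_2=2$ and $\beta_j=1$ for $j\ge3$. The total weight is $\rho_LP$. A step of size $k$ reaches at most one new pair for each $j\le k$, and these have total weight at most $k$. The pairs with $C_{j,i}\le c$ consequently have total weight at most $c$. In every run,
$$\sum_{j,i}\beta_j\min\{C_{j,i},\rho_LP\}\ge\int_0^{\rho_LP}(\rho_LP-c)\,dc=\frac{\rho_L^2P^2}{2}.$$
On the other hand, (5) gives
$$\sum_{j,i}\beta_j\big(\mathrm{OPT}(\mathcal S_{j,i})+1\big)\le\frac{\rho_LP^2}{2}+O_L(P).$$
Some pair therefore has ratio at least $\rho_L-O_L(1/P)-o(1)$. Choose $P$ large, and then $d$ large. ∎

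## D Proof of Theorem 5.1

**Part (a).** Condition on all coins, and hence on all sizes and masks. Write $s\prec t$ if there is a chain $s=t_0<\dots<t_r=t$, with $r\ge1$, in which consecutive masks intersect. By locality, the query at step $t$ depends only on responses at steps $s\prec t$.

Recursively, let $B_t$ be the set of variables occurring in $\bigcup_{s\prec t}\mathcal D_s$, and put
$$\mathcal D_t=\{S\in\mathcal S:\ |S|\le k_t,\ |S\setminus B_t|\le1\}.$$
Use these terms in the ideal response at step $t$. The query at that step depends on $\pi$ only through its values on $B_t$, so the proof of (3) applies unchanged.

If some term lies in no $\mathcal D_t$, its sign is independent of the ideal output and of $\pi$. The loss is then below $\min_Sc_S^2$ with probability at most $1/2$. Averaging over the coins, success implies
$$\Pr\Big[\bigcup_t\mathcal D_t=\mathcal S\Big]\ge\tfrac12-o(1).\tag{6}$$

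We now convert the run into an ordinary schedule. Let $C$ be its cost. Cut the steps greedily into consecutive blocks of total size at most $\sqrt L$, with each larger step forming its own block. Two consecutive blocks have total size greater than $\sqrt L$, so there are at most $2C/\sqrt L+1$ blocks.

Call a step a *hit* if its mask meets an earlier mask in its block. Those earlier masks cover at most $\sqrt L$ layers. Given the past and $k_t$, a hit therefore has probability at most $k_t/\sqrt L$.

Keep each step larger than $\sqrt L$. Replace every other block by $1+h$ steps of size $\lfloor\sqrt L\rfloor$, where $h$ is its number of hits. Assign an original step $t$ to the replacement step numbered one plus the number of hits in its block through $t$.

If $s\prec t$ lie in one block, then $t$ is a hit and is assigned strictly later than $s$. By induction, the new schedule has exposed $\mathcal D_t$ by the end of the step assigned to $t$.

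Charge each new step of size $k$ the amount $\max\{k,\sqrt L\}$. The large steps and the hits together have expected charge at most $\mathbb EC$. The first replacement steps of the blocks have total charge at most $2C+\sqrt L$. On the event in (6), the total charge is at least $\mathrm{OPT}^\circ$. Hence
$$\big(\tfrac12-o(1)\big)\mathrm{OPT}^\circ\le3\,\mathbb EC+\sqrt L,$$
which proves (a).

For the case $r=2$ mentioned in §5, the pattern has a nonlinear term, so the event in (6) requires two masks to intersect. Then either $C>\sqrt L$ or there is a hit. Each has probability at most $\mathbb EC/\sqrt L$. Thus $\mathbb EC\ge\sqrt L/4-o(1)$, and the speedup is at most $8\sqrt L+o(1)$.

**Part (b).** Take a schedule attaining $\mathrm{OPT}^\circ$ and raise every size to at least $\lceil\sqrt L\rceil$. Its cost is at most $2\,\mathrm{OPT}^\circ$.

Run the optimizer of Theorem 4.2(b), storing its history in all layers active at the last completed step. If the next mask misses those layers, do nothing and repeat that size. Otherwise the active layers pool their states and complete the step.

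A miss has probability at most $(1-L^{-1/2})^{\sqrt L}\le e^{-1}$. The expected cost is therefore at most
$$\frac{2\,\mathrm{OPT}^\circ}{1-e^{-1}}<3.2\,\mathrm{OPT}^\circ.$$
Stop before the cost exceeds $16\,\mathrm{OPT}^\circ$. By Markov's inequality, the schedule is completed with probability at least $4/5$. Theorem 4.2(b) then gives the required loss with probability at least $4/5-o(1)$, which exceeds $3/4$ for large $d$. ∎
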